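# Minimax Rates for the Noise Variance in Nonparametric Frontier Models with Panel Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the general panel model of Kneip and Simar, each of $N$ firms draws its own production function of $d$ inputs from a common population and is observed with noise over $T$ periods. This paper determines how accurately the noise variance can be estimated, for all $N\ge1$ and $T\ge2$. The functions lie in a Hölder ball of order $s\ge1$ and the noise has a bounded fourth moment. The inputs are independent and exogenous, with unknown densities that are bounded away from zero and may differ across observations. For $d<4s$, the minimax rate is $(NT)^{-1/2}+(NT^2)^{-2s/(4s+d)}$. For $d\ge4s$, it is $(NT^2)^{-(s+1)/(d+4)+o(1)}$. The lower bounds hold with Gaussian noise. Hence the rate $N^{-1/2}T^{-2/(d+4)}$ indicated by Kneip and Simar for $s=2$ can be improved in long panels, but no estimator attains it uniformly when $N$ grows faster than an explicit power of $T$. Finally, if the functions are arbitrary rather than drawn from a common population, the rate for fixed $T$ and $s>1$ is slower by a power of $N$.

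## 1 Introduction

Since Aigner, Lovell and Schmidt (1977), stochastic frontier analysis has tried to separate noise from real differences between firms. Panel data make this possible under weak distributional assumptions (Schmidt and Sickles (1984)). Kneip and Simar (1996) also removed the parametric form of the technology: in their general model, each firm has its own smooth random production function. The noise variance $\sigma^2$ then determines how much of the dispersion of outputs is left to be explained by technology and efficiency.

In their Section 2.2, for twice differentiable functions, they indicate the typical rate $N^{-1/2}T^{-2/(d+4)}$ for a residual estimator of $\sigma^2$. They also indicate the rate $(NT)^{-1/2}$ for difference estimators when $d=1$. However, averaging over firms does not reduce a bias which all firms share. It is therefore not clear what additional firms are worth.

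Variance estimation has mostly been studied for a single regression function. See Cai, Levine and Wang (2009) for fixed designs, and Robins, Li, Tchetgen and van der Vaart (2008) and Shen, Gao, Witten and Han (2020) for random designs. For $n$ observations with an unknown design density, smoothness $s>1$ and $d>4s$, the rate $n^{-2(s+1)/(d+4)}$ was recently attained by Aronow and Lopatto (2026) and by Dobriban, Mukherjee, Robins and Wang (2026). The former authors prove that it is optimal up to a factor $e^{C\sqrt{\log n}}$ when the density is only bounded above and below. Their lower bound uses error laws which vary with the regressors and, as they point out, does not cover a common error law.

Samples of random curves are treated in functional data analysis. Yao, Müller and Wang (2005), Li and Hsing (2010) and Lin and Wang (2022) estimate the noise variance for curves of one variable with a common design law. We know of no minimax result which allows both the functions and the input densities to vary across units.

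Such a result is proved here. The nonparametric part of the rate depends on $N$ and $T$ only through $NT^2$, the order of the number of pairs of observations belonging to the same firm. This holds even for $T=2$, when no individual production function can be estimated. The reason is that a single second-moment kernel governs the bias in all firms, so that **the bias of one firm can be cancelled against that of others**. The matching lower bound covers every $N$. For $N=1$ it gives the exponent of Aronow and Lopatto with a common Gaussian error law, though with a less precise subpolynomial factor.

Section 2 presents the model, the estimator and the rates. Section 3 shows what is lost when the firms do not come from a common population. Section 4 concludes. The proofs are in Appendices A and B.

## 2 The general model

### 2.1 The model

We observe $(x_{it},y_{it})$, where
$$y_{it}=h_i(x_{it})+\epsilon_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T, \tag{2.1}$$
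with $N\ge1$, $T\ge2$ and $x_{it}\in D=[0,1]^d$.

Fix $s\ge1$, $M,B>0$ and $\rho_0\in(0,1)$, and put $s_0=\lceil s\rceil-1$. Let $\mathcal H$ be the set of functions on $D$ whose derivatives of orders $0,\dots,s_0$ are bounded by $M$, those of order $s_0$ being Hölder continuous with exponent $s-s_0$ and constant $M$.

**General Setup.**

(i) The $h_i$ are i.i.d. random elements of $\mathcal H$, with unknown law.

(ii) The $\epsilon_{it}$ are i.i.d. with unknown law, mean zero, variance $\sigma^2$ and $E\epsilon_{it}^4\le B$.

(iii) The $x_{it}$ are independent, with unknown densities $\rho_{it}\ge\rho_0$ on $D$.

(iv) The three families $(h_i)$, $(\epsilon_{it})$ and $(x_{it})$ are independent.

For $s=2$ this is a uniform version of the setup of Kneip and Simar (see Remark 1). The minimax risk is
$$\mathcal R(N,T)=\inf_{\tilde\sigma^2}\sup\{E(\tilde\sigma^2-\sigma^2)^2\}^{1/2},$$
where the supremum is over the General Setup. Throughout,
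$$m=NT^2,\qquad L=\log m.$$
Constants $c,C$, and those implied by $\asymp$, may depend on $d,s,M,B,\rho_0$ and on the numbers $\gamma,\eta_0$ below, but never on $N$ or $T$.

### 2.2 Estimation of $\sigma^2$

Write $y_i=(y_{it})_{t\le T}$ and, for a function $g$, write $g_i=(g(x_{it}))_{t\le T}$. For symmetric $T\times T$ matrices $A=(A_1,\dots,A_N)$, define
$$\mathcal J(A)=\sup_{g\in\mathcal H}\Big(\sum_i g_i^\top A_ig_i\Big)^2+\sum_i\sup_{g\in\mathcal H}(g_i^\top A_ig_i)^2+\sum_i\sup_{g\in\mathcal H}|A_ig_i|^2+\sum_i\|A_i\|_F^2. \tag{2.2}$$
Let $\hat A$ minimize $\mathcal J$ subject to $\sum_i\operatorname{tr}A_i=1$. The criterion is strictly convex and coercive in $A$, and jointly continuous in $A$ and the inputs. Hence $\hat A$ is unique and measurable. The estimator is
$$\hat\sigma^2=\sum_i y_i^\top\hat A_iy_i,\quad\text{truncated to }[0,\sqrt B]. \tag{2.3}$$
It needs no bandwidth and no estimate of the densities. Choosing weights by their risk given the design is a classical principle (Rao (1971), Donoho (1994)).

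The essential feature of (2.2) is that the *same* function $g$ is used for all firms in the first term. By (i) and (iv), the bias of the quadratic form given the inputs is $\int\sum_ig_i^\top\hat A_ig_i\,P(dg)$, where $P$ is the law of $h_1$. The first term bounds its square. The firms are independent given the inputs, so the other three terms bound the conditional variance up to a constant. Therefore
$$E(\hat\sigma^2-\sigma^2)^2\le C\,E\min\{1,\mathcal J(\hat A)\}. \tag{2.4}$$

### 2.3 Rates of convergence

**Theorem 1** *Under the General Setup, for all $N\ge1$ and $T\ge2$:*

*(a) If $d<4s$, then*
$$\mathcal R(N,T)\asymp(NT)^{-\frac12}+(NT^2)^{-\frac{2s}{4s+d}}. \tag{2.5}$$

*(b) If $d\ge4s$, then for every $\gamma>0$,*
$$c\,(NT^2)^{-\frac{s+1}{d+4}-\gamma}\le\mathcal R(N,T)\le C\,(NT^2)^{-\frac{s+1}{d+4}+\gamma}. \tag{2.6}$$

*The estimator (2.3) attains the upper bounds. The lower bounds also hold in probability: under some admissible law with Gaussian noise and $C^\infty$ functions, any given estimator makes an error of at least the stated order with probability at least $1/4$. In (a), the inputs can be taken uniform. In (b), one can take $\rho_{it}=\rho_i$ with values in $[1-\eta_0,1+\eta_0]$, for any fixed $\eta_0\in(0,1-\rho_0]$.*

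In terms of the nonparametric exponent, $N$ different firms observed over $T$ periods are thus worth one firm observed over $T\sqrt N$ periods.

Call a rate *attainable* along a sequence of pairs $(N,T)$ if some estimator has an error of that order in probability, uniformly over the General Setup. Comparing exponents gives the following.

**Corollary 1** *Let $s=2$.*

*(a) If $d\le7$, the rate $(NT)^{-1/2}$ is attainable if and only if $N=O(T^{8/d-1})$. The rate $N^{-1/2}T^{-2/(d+4)}$ is attainable if and only if*
$$N=O\Big(T^{\frac{4(3d+8)}{d(d+4)}}\Big).$$

*(b) Let $d\ge8$, $T\to\infty$ and $N\asymp T^k$. The rate $N^{-1/2}T^{-2/(d+4)}$ is attainable if $k<8/(d-2)$, and is not attainable if $k>8/(d-2)$.*

For example, the parametric rate requires $N=O(T^7)$ with one input and $N=O(T^{5/3})$ with three.

**Remark 1** Kneip and Simar also assume sub-Gaussian noise, and a density for $h_i(x)$ with a finite upper endpoint. Our lower bounds use Gaussian noise. To meet the second condition, construct them with $M/2$ in place of $M$ and add to each $h_i$ an independent constant, uniform on $[-M/2,M/2]$. This randomizes the data, so the bounds persist. Since (a) uses uniform inputs, no regularity condition on the densities can improve it.

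**Remark 2** For inputs known to be uniform, the usual projection estimator of a quadratic functional (Robins et al. (2008)), averaged over firms, has the rate (2.5) in every dimension. Theorem 1 shows that unknown, firm-specific densities cost only a constant when $d<4s$. They cost a power of $NT^2$ when $d>4s$ and $s>1$.

## 3 A model with fixed technologies

In the general model, assumption (i) defines the population whose boundary is the frontier. It also matters for the noise variance. Let $\mathcal R_{\rm fix}(N,T)$ be the minimax risk when $h_1,\dots,h_N$ are instead arbitrary nonrandom elements of $\mathcal H$.

**Theorem 2** *For every $\gamma>0$ and all $N\ge1$, $T\ge2$,*
$$\mathcal R_{\rm fix}(N,T)\ge c\,(NT^2)^{-\gamma}\,(NT^{s+1})^{-\frac2{d+4}}. \tag{3.1}$$

For fixed $T$, the exponent of $N$ in (3.1) is $2/(d+4)$ whatever the smoothness. Both nonparametric exponents in Theorem 1 are strictly larger when $s>1$. An estimator which is optimal in the general model must therefore exploit the common law of the production functions.

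## 4 Conclusions

We have found the minimax order for the noise variance when $d<4s$, and the minimax exponent when $d\ge4s$, with no restriction on the relative sizes of $N$ and $T\ge2$. The subpolynomial factor in (2.6) is not determined. The lower bound there uses densities with no smoothness constraint, and smooth densities may allow better rates. The estimator uses knowledge of $s$, and we have not studied the cost of computing it.

## Appendix A. Proof of the upper bounds

**Proposition A** *For $\gamma>0$ and $m^{-1/d}\le b\le T^{-1/d}$,*
$$\{E(\hat\sigma^2-\sigma^2)^2\}^{1/2}\le C\Big\{(mb^d)^{-1/2}+b^{2s}+m^{\gamma}\min\big(m^{-s/d},\,b^2m^{-(s-1)/d}\big)\Big\}.$$

This implies the upper bounds of Theorem 1. If $d<4s$, take $b=\min(T^{-1/d},m^{-1/(4s+d)})$ and $0<\gamma<s/d-2s/(4s+d)$. If $d\ge4s$, put $r=m^{-(s+1)/(d+4)}$ and define $b$ by $mb^d=r^{-2}$. Then
$$m^{-1}\le b^d\le m^{-1/2}\le T^{-1},\qquad b^{2s}\le b^2m^{-(s-1)/d}=r. \tag{A.1}$$

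To prove the proposition, we may assume that $m$ is large. By (2.4), it suffices to construct, outside an event of small probability, one feasible $A$ with small $\mathcal J(A)$. This $A$ may depend on unobserved variables, since $\mathcal J(\hat A)\le\mathcal J(A)$.

### A.1 Reduction to independent units

Represent $\rho_{it}$ as a mixture giving weight $\rho_0$ to the uniform density. Call an input *regular* if it is drawn from that component. Partition $D$ into cubic cells of side $a=1/\lfloor T^{1/d}\rfloor$, so that $1\le Ta^d\le2^d$. Within each cell, rescale the coordinates to $D$.

Let $\mathcal P$ be the space of polynomials of degree at most $s_0$. Put $\mathcal P_0=\mathcal P$ if $T\ge2\dim\mathcal P+2$, and $\mathcal P_0=\{0\}$ otherwise. With $q=\dim\mathcal P_0$, we always have $T\ge2q+2$. In each cell, every $g\in\mathcal H$ has the form
$$g=p+a^sf,\qquad p\in\mathcal P_0,\quad f\in\mathcal F, \tag{A.2}$$
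where $\mathcal F$ consists of the functions orthogonal to $\mathcal P_0$ in a fixed Hölder ball of order $s$. This follows from Taylor's formula when $\mathcal P_0=\mathcal P$, and from $a\ge c$ otherwise.

Choose small balls $B_1,\dots,B_q\subset D$ around a unisolvent set for $\mathcal P_0$. For $z\in\prod_lB_l$, the Lagrange polynomials $\ell^z_l\in\mathcal P_0$ then exist and are uniformly bounded, together with their gradients.

Call a pair (firm, cell) a *unit* if the firm has at least $2q+2$ regular inputs in the cell and, in time order, the first $q$ and the next $q$ form vectors $z,z'\in\prod_lB_l$. Denote the following two inputs by $u,u'$. Each pair is a unit with probability at least $c$.

Changing one observation changes the number of units by at most two. By the bounded differences inequality, there are at least $cNa^{-d}$ units, except with probability $e^{-cNT}\le C/(mb^d)$. We can then retain $H\asymp T$ cells and $n\asymp N$ units in each, where $H$ and $n\le N$ are nonrandom.

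Condition on which inputs are regular, on their cells, and on which pairs are units. The vectors $(z,z',u,u')$ of the retained units are then i.i.d., with independent uniform components.

### A.2 Close pairs

Choose $\beta=2^{-j_0}\le1$ with $a\beta\asymp b$. Then $Hn\beta^d\asymp mb^d$ and $j_0\le CL$. Let $\mathsf K$ be the kernel of the orthogonal projection onto the functions which belong to $\mathcal P$ on each dyadic cube of side $\beta$. It vanishes unless its arguments lie in the same cube. Moreover, $|\mathsf K|\le C\beta^{-d}$ and $\int\mathsf K(u,u')\,du'=1$.

For a unit, define the signed measures
$$\lambda_u^z=\delta_u-\sum_{l=1}^q\ell_l^z(u)\delta_{z_l},\qquad \pi=\lambda^z_u\otimes\lambda^{z'}_{u'},$$
$$\omega=\tfrac12\mathsf K(u,u')\,(\lambda^z_u-\lambda^z_{u'})\otimes(\lambda^{z'}_u-\lambda^{z'}_{u'}).$$
The corrected difference $\lambda^z_u-\lambda^z_{u'}$ is the device of Aronow and Lopatto (2026) and Dobriban et al. (2026).

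Both $\omega$ and $\pi$ annihilate $\mathcal P_0$ in each argument. They are supported on pairs of inputs of one firm, so they can also be read as $T\times T$ matrices. Their traces are $\mathsf K(u,u')$ and $0$ respectively. Since $\mathsf K$ reproduces polynomials, integration over $u,u'$ gives
$$E\,\omega(f\otimes f)=\|f-\mathsf Kf\|_2^2\le C\beta^{2s},\qquad f\in\mathcal F. \tag{A.3}$$

The criterion $\mathcal J$ involves the realized bias, uniformly in $f$, rather than its expectation. We cancel the difference with the trace-free measures $\pi$.

### A.3 Balancing across firms

Fix a retained cell and index its units by $k=1,\dots,n$. Put
$$\zeta=\frac1n\sum_k\omega_k-E\omega,\qquad \mathsf K_k=\mathsf K(u_k,u_k'),\qquad Z=1+\frac1n\sum_k|\mathsf K_k|.$$
Let $J\ge0$ be the largest integer with $2^{Jd}\le\max(1,nm^{-\gamma})$, and let $\theta=\min(1,\beta^22^J)$.

**Lemma 1** *There are weights $w_1,\dots,w_n$, which are permutation equivariant functions of the units of the cell, such that*
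$$E\sum_kw_k^2\le\frac{C}{n\beta^d},\qquad\sum_k|w_k|\le L^CZ\theta, \tag{A.4}$$
*and, with probability at least $1-m^{-2}$,*
$$\sup_{f\in\mathcal F}\Big|\Big(\zeta-\sum_kw_k\pi_k\Big)(f\otimes f)\Big|\le L^CZ\theta\,2^{-Js}. \tag{A.5}$$

*Proof.* If $n<m^\gamma$, take $w=0$. Then $J=0$, and (A.5) holds because the functions in $\mathcal F$ are uniformly Lipschitz. Suppose now that $n\ge m^\gamma$.

*The basis.* Let $V_j$ be the space of functions belonging to $\mathcal P$ on each dyadic cube of side $2^{-j}$, and let $V_{-1}=\mathcal P_0$. Take the usual localized orthonormal basis $\{\psi_\mu:|\mu|=j\}$ of $V_j\ominus V_{j-1}$ (Alpert (1993)). It has at most $C2^{jd}$ elements, supported in cubes of volume at most $C2^{-jd}$. It satisfies $\sum_{|\mu|=j}|\psi_\mu|\le C2^{jd/2}$, and $|\langle f,\psi_\mu\rangle|\le C2^{-j(s+d/2)}$ for $f\in\mathcal F$.

For $\iota=(\mu,\nu)$, put $\Psi_\iota=\psi_\mu\otimes\psi_\nu$ and $|\iota|=|\mu|+|\nu|$. We shall balance exactly on the hyperbolic cross $\{|\iota|\le J\}$. The tensor product smoothness of covariance kernels was exploited for another purpose by Cai and Yuan (2010).

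If $\mathsf K(u,u')\ne0$, then $u$ and $u'$ lie in the same dyadic cube at each level $j\le j_0$. Hence, for every $j$,
$$\sum_{|\mu|=j}|(\lambda_u^z-\lambda_{u'}^z)\psi_\mu|\le C2^{jd/2}\min(1,\beta2^j).$$
Since $E|\mathsf K|\le C$, it follows that
$$\sum_{|\iota|=l}2^{-ld/2}|\zeta\Psi_\iota|\le CZ(l+1)\min(1,\beta^22^l). \tag{A.6}$$

*The weights.* With coordinates indexed by $|\iota|\le J$, define
$$p_k=(\pi_k\Psi_\iota),\quad e_k=(\Psi_\iota(u_k,u'_k)),\quad\vec\zeta=(\zeta\Psi_\iota),\quad G=\frac1n\sum_kp_ke_k^\top.$$
Each $\psi_\mu$ is orthogonal to $\mathcal P_0$, and $(u,z)$ is independent of $(u',z')$. Therefore $EG=I$. Also
$$|p_k|^2+|e_k|^2\le CL2^{Jd},\qquad Ee_ke_k^\top=I,\qquad Ep_kp_k^\top\preceq CI.$$
The last bound holds because $\pi_k$ combines, with bounded coefficients, boundedly many evaluations at pairs with bounded joint densities.

We use the matrix Bernstein inequality (Tropp (2012), Theorem 1.6). If $Y_k$ are independent centred $p\times p$ matrices, with $\|Y_k\|\le U$ and $\|\sum EY_kY_k^\top\|,\|\sum EY_k^\top Y_k\|\le V$, then
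$$P\Big(\Big\|\sum_kY_k\Big\|\ge t\Big)\le2p\exp\{-t^2/(2V+2Ut/3)\}.$$
For $G-I$ and for $n^{-1}\sum e_ke_k^\top-I$, we can take $U=V=CLm^{-\gamma}$. Apply also Chernoff's inequality to the number of pairs $(u_k,u_k')$ in each support, noting that $n2^{-|\iota|d}\ge m^\gamma$. With probability at least $1-m^{-2}$ we obtain
$$\|G-I\|\le m^{-\gamma/3},\quad\Big\|\frac1n\sum_ke_ke_k^\top\Big\|\le2,\quad\frac1n\sum_k|\Psi_\iota(u_k,u'_k)|\le C2^{-|\iota|d/2}\ \ (|\iota|\le J). \tag{A.7}$$

On this event set $w_k=n^{-1}e_k^\top G^{-1}\vec\zeta$, so that $\sum_kw_kp_k=\vec\zeta$. Otherwise set $w=0$. The first part of (A.4) follows from
$$\sum_kw_k^2\le\frac8n|\vec\zeta|^2,\qquad E|\vec\zeta|^2\le\frac{CL2^{Jd}}n\,E\mathsf K^2\le C\beta^{-d}.$$

*Absolute summability.* Put $\|v\|_*=\sum_\iota2^{-|\iota|d/2}|v_\iota|$. On (A.7) we have $n^{-1}\sum_k|e_k^\top v|\le C\|v\|_*$. Since $\|p_k\|_*\le CL^2$, this gives $\|(I-G)v\|_*\le CL^2\|v\|_*$. Moreover, $\|v\|_*\le CL|v|$ and $|v|\le m^{1/2}\|v\|_*$. For the fixed integer $\kappa=\lceil3/\gamma\rceil$, write
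$$G^{-1}=\sum_{l<\kappa}(I-G)^l+(I-G)^\kappa G^{-1}.$$
Bound the sum in the norm $\|\cdot\|_*$, and the remainder through its Euclidean operator norm, which is at most $2/m$. This yields $\|G^{-1}v\|_*\le CL^{2\kappa}\|v\|_*$. By (A.6), $\|\vec\zeta\|_*\le CL^2Z\theta$. The second part of (A.4) follows.

*The remainder.* The coefficients of $f\otimes f$ are at most $C2^{-|\iota|(s+d/2)}$, and its expansion converges uniformly. On (A.7), the terms with $|\iota|\le J$ cancel in (A.5). The remaining part $F$ satisfies $\|F\|_\infty\le CL2^{-Js}$, so (A.4) bounds $\sum_kw_k\pi_kF$ as required. Finally, by (A.6),
$$|\zeta F|\le CZ\sum_{l>J}(l+1)2^{-ls}\min(1,\beta^22^l)\le CL^2Z\theta2^{-Js}.$$
For the last step, note that $2^{-ls}\min(1,\beta^22^l)$ is nonincreasing because $s\ge1$, and decreases geometrically for $l\ge2j_0$. ∎

### A.4 Proof of Proposition A

Let $A_i^0$ be the symmetric part of $H^{-1}\sum(\omega_k/n-w_k\pi_k)$, the sum being over the retained units of firm $i$. The total trace $\bar{\mathsf K}$ is the average of the $Hn$ variables $\mathsf K_k$. It has mean one and variance at most $C/(mb^d)$.

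Except with probability $C/(mb^d)$, we thus have $\bar{\mathsf K}\ge1/2$, and (A.5) holds in all retained cells. Then $A=A^0/\bar{\mathsf K}$ is feasible and $\mathcal J(A)\le4\mathcal J(A^0)$. Put $\varepsilon=L^Ca^{2s}\theta2^{-Js}$. We bound the four terms of $\mathcal J(A^0)$ on this event.

By (A.2), (A.3) and (A.5), the first term is at most $C(b^{2s}+\bar Z\varepsilon)^2$, where $\bar Z$ is the average of $Z$ over the cells. Since $mb^d\ge1$, we have $E\bar Z^2\le C$.

Distinct units use disjoint sets of $2q+2$ observations. The third and fourth terms are therefore at most $CH^{-2}\sum(\mathsf K_k^2/n^2+w_k^2)$, summed over all units. By (A.4), this has expectation at most $C/(mb^d)$.

The second term is at most
$$Ca^{4s}H^{-2}\sum_i\Big(\sum_{\text{units of }i}v_k\Big)^2,\qquad v_k=\beta^2|\mathsf K_k|/n+|w_k|.$$
If $d\le4s$, then $a^{4s}H\le C$, and the Cauchy–Schwarz inequality bounds its expectation by $C/(mb^d)$. If $d>4s$, use the independence of the cells and the bound $Ev_k\le L^C\theta/n$, which follows from (A.4) and exchangeability. The expectation is then at most $C/(mb^d)+L^Ca^{4s}\theta^2/N$. The last term is at most $\varepsilon^2$, since $1/N\le2^{-Jd}\le2^{-2Js}$.

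By (2.4), the mean squared error is at most $C\{(mb^d)^{-1}+b^{4s}+\varepsilon^2\}$. Since $cNm^{-\gamma}\le2^{Jd}\le N$,
$$\varepsilon\le L^Cm^{\gamma s/d}\,m^{-s/d}\min(1,b^2m^{1/d}).$$
As $\gamma$ is arbitrary, the proposition follows. ∎

## Appendix B. Proof of the lower bounds

Rescaling the outputs, we may assume that Gaussian noise with variance in $[1,2]$ is admissible. Write $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

Suppose that two priors have noise variances $1$ and $1+\Delta$, and give laws of the data with $d_H\le1/2$. By Le Cam's argument, every estimator then errs by at least $\Delta/2$, with probability at least $1/4$, at some parameter. We shall also use
$$d_H^2\big(\mathcal N(0,\Sigma),\mathcal N(0,\Sigma')\big)\le\|\Sigma-\Sigma'\|_F^2\qquad(\Sigma,\Sigma'\succeq I). \tag{B.1}$$
Indeed, the two Kullback–Leibler divergences add up to $\frac12\operatorname{tr}\{\Sigma^{-1}(\Sigma-\Sigma')\Sigma'^{-1}(\Sigma-\Sigma')\}$.

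Let $U=(-1,1)^d$, and let $1/R$ be an integer. In this appendix, the cells are the overlapping cubes $Q=c_Q+RU$, with $c_Q\in R\mathbb Z^d\cap D$. Their local coordinates are $x^Q=(x-c_Q)/R$. Fix a nonnegative $\varphi\in C_c^\infty(U)$ such that the functions $\varphi_Q(x)=\varphi(x^Q)$ satisfy $\sum_Q\varphi_Q^2=1$ on $D$.

### B.1 The lower bound in Theorem 1(a)

Take uniform inputs. With $h_i=0$, (B.1) gives the lower bound $c(NT)^{-1/2}$ in every dimension and in both models. It also covers bounded $m$ in all our statements.

Let $b=m^{-1/(4s+d)}$. If $Tb^d>1$, then $b^{2s}=(mb^d)^{-1/2}<(NT)^{-1/2}$ and we are done. Otherwise take $R=1/\lceil1/b\rceil$ and $\Delta=\varepsilon R^{2s}$, with $\varepsilon$ a small constant. Compare $h_i=0$, $\sigma^2=1+\Delta$ with
$$h_i=\sqrt\Delta\sum_Q\xi_{iQ}\varphi_Q\in\mathcal H,\qquad\sigma^2=1,$$
where the $\xi_{iQ}$ are independent random signs. This is the familiar moment matching construction (compare Cai et al. (2009)).

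For $t\le1$, the log likelihood ratio of $\frac12\mathcal N(t,1)+\frac12\mathcal N(-t,1)$ to $\mathcal N(0,1+t^2)$ is
$$\log\cosh(ty)-\frac{t^2}2+\frac12\log(1+t^2)-\frac{t^2y^2}{2(1+t^2)}=O\big(t^4(1+y^4)\big).$$
Since $(\sqrt p-\sqrt{p'})^2\le(p+p')\log^2(p/p')$, these laws satisfy $d_H^2\le Ct^8$. The same bound is trivial for $t>1$.

Split the cells into $2^d$ classes of disjoint cells. Replace the signs by standard normal variables, one class at a time, conditioning on the inputs and on the other classes. If firm $i$ has $n_{iQ}$ inputs in $Q$, the corresponding value of $t^2$ is at most $\Delta n_{iQ}$. Each replacement therefore costs
$$d_H^2\le C\Delta^4\sum_{i,Q}En_{iQ}^4\le CNT\Delta^4\le C\varepsilon^4,$$
where we used $TR^d\le1$ and $d<4s$.

After the replacements, both laws are Gaussian given the inputs, and their covariance matrices have the same diagonal. Other entries differ by at most $\Delta$, and only for two inputs of one firm in a common cell. By (B.1), $d_H^2\le C\Delta^2mR^d\le C\varepsilon^2$. The triangle inequality completes the proof. ∎

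### B.2 Mixtures of input densities

The remaining bounds need priors under which the covariance of the $h_i$ is linked to the positions of pairs of inputs from the same firm. Cardinal polynomials, product decompositions and reweighting by the mass of a random density are used in this way for one regression function by Aronow and Lopatto (2026). Here a cell may contain many observations, and the link must ignore all firms which visit it only once.

Fix an integer $K\ge2$ and $\eta\in(0,1)$, on which constants may now depend. A *configuration* $S=(S_i)$ assigns a finite multiset $S_i\subset U$ to each firm. A firm is *active* if $|S_i|\ge2$. Let $|S|$ be the total number of points of the active firms, and call $S$ *light* if $|S|\le K$. Its *type* is the decreasing list $(k_1,\dots,k_l)$ of the sizes of the active $S_i$.

Consider functions $F$ on light configurations which depend only on the unordered family of active $S_i$. On each type, $F$ is a function of at most $K$ points. Take the infimum of $\sum_j|a_j|$ over its representations
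$$F=\sum_{j\ge1}a_j\prod_pf_{jp}(u_p),\qquad f_{jp}:U\to[-1,1]\text{ Borel},$$
and let $\|F\|$ be the maximum of this infimum over the types. This norm is submultiplicative and dominates the supremum norm.

Let $\mathcal C$ be the set of functions
$$\Phi(S)=E\prod_i\prod_{u\in S_i}r_i(u),$$
where the $r_i$ are i.i.d. random Borel functions $U\to[1-\eta,1+\eta]$, with finitely many realizations and $Er_i\equiv1$. Inactive firms contribute a factor one, so $\|\Phi\|\le2^K$. Also $1\in\mathcal C$.

**Lemma 2** *There is a constant $C_0=C_0(K,\eta)$ such that every $F$ of finite norm can be written, on light configurations, as $\sum_ja_j\Phi_j$ with $\Phi_j\in\mathcal C$ and $\sum_j|a_j|\le C_0\|F\|$.*

*Proof.* Subtracting a constant, assume that $F=0$ when no firm is active. Fix a type $(k_1,\dots,k_l)$ and functions $|f_{jp}|\le1$, for $j\le l$ and $p\le k_j$. Let $e_j(S_i)$ be the sum of $\prod_pf_{jp}(u_p)$ over all orderings of $S_i$ if $|S_i|=k_j$, and zero otherwise. By symmetrization, it suffices to represent, with a bounded sum of absolute coefficients, the function
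$$F_0(S)=\sum_{(i_1,\dots,i_l)}\prod_{j=1}^le_j(S_{i_j}).$$
The sum is over the orderings of the active firms, and is empty unless there are exactly $l$ of them.

For $|S_i|\le K$, the number $e_j(S_i)$ is the coefficient of $t_1\cdots t_{k_j}$ in the polynomial
$$\prod_{u\in S_i}\Big(t_0+\sum_pt_pf_{jp}(u)\Big).$$
Lagrange interpolation on a fixed product grid close to $(1,0,\dots,0)$ therefore gives
$$e_j(S_i)=\int\prod_{u\in S_i}r(u)\,\nu_j(dr). \tag{B.2}$$
Here $\nu_j$ is a finitely supported signed measure, of total variation at most $C$, on functions with values in $[1-\eta,1+\eta]$. The function $e_0(S_i)=1\{|S_i|\le1\}$ has such a representation $\nu_0$ too, since it is the sum of the coefficients of $1$ and $t_0$ in $t_0^{|S_i|}$.

Taking $|S_i|=0$ and $|S_i|=1$ in (B.2) shows that $\nu_0$ has mass one and mean function one. For $j\ge1$, the mass and mean function of $\nu_j$ vanish.

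Add $\sum_{j=0}^l|\nu_j|$ to its image under $r\mapsto2-r$, and normalize the sum to a probability $\bar\nu$. Its mean function is one, and $|\nu_j|\le C\bar\nu$. For $\tau\in[-c,c]^{l+1}$, the measure $(1-\tau_0)\bar\nu+\sum_{j=0}^l\tau_j\nu_j$ is thus a probability with mean function one. The corresponding element of $\mathcal C$ is
$$\Phi_\tau(S)=\prod_{i\text{ active}}\Big\{(1-\tau_0)\int\prod_{u\in S_i}r(u)\,\bar\nu(dr)+\sum_{j=1}^l\tau_je_j(S_i)\Big\}.$$
This is a polynomial in $\tau$ of degree at most $K$. At $\tau_0=1$, its coefficient of $\tau_1\cdots\tau_l$ is $F_0(S)$. A second Lagrange interpolation, on a fixed grid in $[-c,c]^{l+1}$, completes the proof. ∎

**Lemma 3** *Let $(F_\alpha)$ be a countable family with $\sum_\alpha\|F_\alpha\|\le2^{-K-1}/C_0$. There are a bounded function $\Lambda\ge1$ and elements $\Phi_j\in\mathcal C$ such that, whenever $\sup_\alpha|t_\alpha|\le1$,*
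$$\Lambda\Big(1+\sum_\alpha t_\alpha F_\alpha\Big)=\sum_ja_j(t)\Phi_j$$
*on light configurations. The $a_j(t)$ are nonnegative and affine in $t$, and their sum is uniformly bounded.*

*Proof.* Put $\Lambda_0=1$. Given $\Lambda_l$, use Lemma 2 to write $\Lambda_lF_\alpha=\sum_ja_{l\alpha j}\Phi_{l\alpha j}$, and put $\Lambda_{l+1}=\sum_{\alpha,j}|a_{l\alpha j}|\Phi_{l\alpha j}$. Then $\sum_{\alpha,j}|a_{l\alpha j}|\le2^{-K-1}\|\Lambda_l\|$, so $\|\Lambda_{l+1}\|\le\|\Lambda_l\|/2$. For $\Lambda=\sum_l\Lambda_l$ we obtain
$$\Lambda\Big(1+\sum_\alpha t_\alpha F_\alpha\Big)=1+\sum_{l,\alpha,j}\big(|a_{l\alpha j}|+t_\alpha a_{l\alpha j}\big)\Phi_{l\alpha j}.\qquad∎$$

### B.3 A kernel which imitates noise

Let $\beta=2^{-J}\in[m^{-1},1]$, with $J$ an integer. Call a light configuration *crowded* if it has an active firm and one can choose a point $u_i$ in each active $S_i$ so that
$$\prod_{i\text{ active}}\ \prod_{u\in S_i\setminus\{u_i\}}|u-u_i|\le C_1\beta. \tag{B.3}$$

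**Lemma 4** *For a suitable constant $C_1$, there are symmetric polynomial kernels $V_S(x,x')$, indexed by light $S$ and of degree at most $2K$ in each argument, with the following properties.*

*(a) $V_S(x,x)=1$ for all $x$.*

*(b) At two different points of the same $S_i$, the value of $V_S$ lies in $[0,1]$. It is zero unless $S$ is crowded.*

*(c) Each coefficient of $V_S$, as a function of $S$, has norm at most $CL^C\beta^{-2}$.*

*Proof.* Choose an even, nonnegative $\chi\in C_c^\infty(\mathbb R^d\setminus\{0\})$ with $\sum_{j\ge0}\chi(2^jw)=1$ for $0<|w|\le2\sqrt d$. Let $e$ range over the unordered pairs of points belonging to the same firm, and let $w_e$ be the difference of the two points. For nonnegative integers $\mathbf j=(j_e)$, put
$$\operatorname{wt}(\mathbf j)=\sum_{i\text{ active}}\max_{u\in S_i}\sum_{e\ni u}j_e,\qquad\Xi(S)=\sum_{\operatorname{wt}(\mathbf j)\le J}\prod_e\chi(2^{j_e}w_e)\in[0,1].$$
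If $\Xi(S)<1$, then either two points of a firm coincide, or a term with $\operatorname{wt}(\mathbf j)>J$ is nonzero. In the latter case $|w_e|\asymp2^{-j_e}$ for all $e$. In both cases $S$ is crowded, provided $C_1$ is large enough.

For $u\in S_i$, define
$$\ell_u(x)=\prod_{u'\in S_i\setminus\{u\}}\frac{\langle x-u',u-u'\rangle}{|u-u'|^2},$$
and set
$$V_S(x,x')=1-\Xi(S)+\Xi(S)\prod_{i\text{ active}}\Big\{1-\frac12\sum_{u\in S_i}\big(\ell_u(x)-\ell_u(x')\big)^2\Big\},$$
with $V_S=1$ when $\Xi(S)=0$. Part (a) is immediate. At two different points of $S_i$, the factor of firm $i$ vanishes, so $V_S=1-\Xi(S)$. This gives (b).

For (c), fix $\mathbf j$ and expand the product. Each term selects at most one point $u$ in each active firm. Its coefficients are sums of boundedly many products of coordinates of the points and of factors $\chi(2^{j_e}w_e)P_e(w_e/|w_e|^2)$. Here $P_e$ is a monomial, of degree two if $e$ contains a selected point and of degree zero otherwise.

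Such a factor equals $2^{j_e\deg P_e}\psi(2^{j_e}w_e)$, with $\psi$ in a fixed finite subset of $C_c^\infty(\mathbb R^d)$. On a fixed large cube, the absolute sum of the Fourier coefficients of $\psi(2^j\cdot)$ is bounded uniformly in $j$, being a Riemann sum of the rapidly decreasing function $|\hat\psi|$. Sines and cosines of linear functions of $u-u'$ have product representations of cost at most two.

The contribution of $\mathbf j$ therefore costs at most $C4^{\operatorname{wt}(\mathbf j)}\le C\beta^{-2}$. There are at most $(J+1)^{K^2}$ values of $\mathbf j$. ∎

### B.4 The two priors

We state the construction for a group of $N_0\le N$ firms, keeping $m=NT^2$.

**Proposition B** *Fix $\gamma\in(0,1)$ and $\eta_0\in(0,1-\rho_0]$, and let $m$ be large. Let $R$ be the largest reciprocal of an integer with $N_0T^2R^{2d}\le m^{-\gamma}$. For dyadic $\beta\in[m^{-1},1]$, put $\Delta=m^{-\gamma}R^{2s}\beta^2$.*

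*There are two priors on the General Setup for $N_0$ firms, with Gaussian noise of variances $1+\Delta$ and $1$, with $C^\infty$ functions, and with $\rho_{it}=\rho_i\in[1-\eta_0,1+\eta_0]$, whose laws of the data satisfy*
$$d_H^2\le CL^C\Delta^2N_0T^2(R\beta)^d+Cm^{-2}. \tag{B.4}$$

*Proof.* Take $K=\lceil6/\gamma\rceil$. There are at most $CR^{-d}\le Cm$ cells. Let $X$ denote the inputs, and let $S_Q$ be their configuration in $Q$, in local coordinates.

*Counting configurations.* Suppose first that the inputs are independent, with densities at most $2$. Put $\tau=2T(2R)^d$ and $z=(N_0\tau^2)^{-1/2}\ge cm^{\gamma/2}$. A firm has $k$ inputs in $Q$ with probability at most $\tau^k/k!$. Since $z\tau\le1$,
$$Ez^{|S_Q|}\le(1+z^2\tau^2)^{N_0}\le e.$$
By Markov's inequality, the event $\mathcal L$ that all $S_Q$ are light has probability at least $1-Cm^{-2}$.

For a type with $l\ge1$ firms and $k\ge2l$ points, there are at most $N_0^lT^k$ choices of the observations. The subset of $U^k$ defined by (B.3) has volume at most $CL^K\beta^d$. This follows by integrating in polar coordinates around the $u_i$. Also $N_0^l(TR^d)^k\le N_0T^2R^{2d}$. Summing over types and cells gives
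$$E\,\#\{Q:S_Q\text{ is crowded}\}\le CL^KN_0T^2(R\beta)^d. \tag{B.5}$$
Both bounds extend to mixtures of such designs.

*One cell.* Let $\mathbf e(x)$ be the vector of monomials of degree at most $2K$. Define a symmetric matrix $v(S)$ by
$$\mathbf e(x)^\top v(S)\mathbf e(x')=m^{-\gamma/2}\beta^2V_S(x,x').$$
Use orthonormal coordinates for the Frobenius norm $|\cdot|$ on symmetric matrices, and let $\phi$ be the standard normal density on that space. By Lemma 4(c), each coordinate of $v$ satisfies $\|v_j\|\le CL^Cm^{-\gamma/2}$. In particular, $|v(S)|\le1$.

Let $c_\alpha>0$ be the Taylor coefficients of $\exp(L\sum_jv_j+\frac12\sum_jv_j^2)$, and put $F_\alpha=c_\alpha v^\alpha$ for multi-indices $\alpha\ne0$. By submultiplicativity, $\sum_\alpha\|F_\alpha\|\to0$ as $m\to\infty$. For $|\Theta|\le L$, comparison of Taylor coefficients gives
$$\frac{\phi(\Theta-v)}{\phi(\Theta)}=e^{\langle\Theta,v\rangle-|v|^2/2}=1+\sum_{\alpha\ne0}t_\alpha(\Theta)F_\alpha,\qquad|t_\alpha(\Theta)|\le1.$$
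Apply Lemma 3 with $t=0$ and with $t=t(\Theta)$. For $\vartheta=0,1$, we obtain finite positive measures $\mu_\vartheta$ on $(\Theta,r_1,\dots,r_{N_0})$ such that, for light $S$,
$$\int_r\prod_i\prod_{u\in S_i}r_i(u)\,\mu_\vartheta(d\Theta,dr)=\Lambda(S)\,\phi(\Theta-\vartheta v(S))\,1\{|\Theta|\le L\}\,d\Theta. \tag{B.6}$$

*The priors.* Attach variables $(\Theta_Q,(r_{iQ})_i)$ to each cell, and put
$$\rho_i(x)=Z_i^{-1}\prod_{Q\ni x}r_{iQ}(x^Q),$$
where $Z_i$ is the normalizing constant. Each point lies in at most $2^d$ cells, so $\rho_i\in[1-\eta_0,1+\eta_0]$ if $\eta$ was chosen small enough. Prior $\vartheta$ gives these variables the law proportional to $\prod_iZ_i^T\cdot\bigotimes_Q\mu_\vartheta$.

Given these parameters, let the noise variance be $1+(1-\vartheta)\Delta$, and let
$$h_i(x)=m^{-\gamma/4}R^s\sum_Q\varphi_Q(x)\,\xi_{iQ}^\top\mathbf e(x^Q),\qquad\xi_{iQ}\sim\mathcal N(0,LI+\Theta_Q).$$
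The $\xi_{iQ}$ are independent of each other, of the inputs and of the noise. Condition each of them on $|\xi_{iQ}|\le L^2$. The Hölder norm of $h_i$ is then at most $Cm^{-\gamma/4}L^2\le M$, so the General Setup holds. This conditioning changes the law of the data by at most $Cm^2e^{-cL^3}$ in total variation. We absorb it in the term $Cm^{-2}$ and work with Gaussian $\xi_{iQ}$.

*Comparison.* The factors $Z_i^T$ cancel the normalizations in the density of $X$. By (B.6), the joint density of $(X,\Theta)$ on $\mathcal L$ is proportional to
$$\prod_Q\Lambda(S_Q)\,\phi(\Theta_Q-\vartheta v(S_Q))\,1\{|\Theta_Q|\le L\}. \tag{B.7}$$
Let $P_X$ have density proportional to $1_{\mathcal L}\prod_Q\Lambda(S_Q)$. It is the law of $X$ given $\mathcal L$ under prior $0$, so (B.5) holds for it with a larger constant.

Draw $X$ from $P_X$. Independently, draw standard normal matrices $\Theta_Q^0$ conditioned on $|\Theta^0_Q|\le L-1$, and set $\Theta_Q=\Theta_Q^0+\vartheta v(S_Q)$. Both this law and (B.7) arise from the same untruncated law by conditioning on events of probability at least $1-Cme^{-cL^2}$. The law just constructed is therefore within $Cm^{-2}$, in total variation, of the law of $(X,\Theta)$ under prior $\vartheta$.

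Given $(X,\Theta^0)$, the vectors $y_i$ are independent, centred and Gaussian, with covariance matrices $\Sigma_i^\vartheta\succeq I$. Their difference is
$$(\Sigma_i^1-\Sigma_i^0)_{tt'}=\Delta\sum_Q\varphi_Q(x_{it})\varphi_Q(x_{it'})V_{S_Q}(x_{it}^Q,x_{it'}^Q)-\Delta\,1\{t=t'\}.$$
By Lemma 4(a), the diagonal vanishes. By Lemma 4(b), the other entries lie in $[0,\Delta]$, and vanish unless both inputs belong to a crowded cell. Each such cell accounts for at most $K^2$ entries. Now (B.1) and (B.5) give (B.4). ∎

### B.5 The lower bounds in Theorems 1(b) and 2

For Theorem 1(b), take $N_0=N$, so that $R^{2d}\asymp m^{-1-\gamma}$. With $r$ and $b$ as in (A.1), choose a dyadic $\beta\le1$ with $\beta\asymp bm^{1/(2d)}$. Then
$$\Delta\asymp m^{-\gamma(1+s/d)}r,\qquad\Delta^2m(R\beta)^d\le Cm^{-2\gamma}r^2mb^d=Cm^{-2\gamma}.$$
The bound (B.4) tends to zero. Since $\gamma$ is arbitrary, the lower bound in (2.6) follows. ∎

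For Theorem 2, put
$$\beta_0=(T^{4s/d-1}/N)^{1/(d+4)},\qquad r_0=(NT^{s+1})^{-2/(d+4)}=T^{-2s/d}\beta_0^2=(NT\beta_0^d)^{-1/2}.$$
If $\beta_0>1$, the bound $c(NT)^{-1/2}$ of Section B.1 suffices. Otherwise apply Proposition B with $N_0=1$ and a dyadic $\beta\le1$ with $\beta\asymp\beta_0$, independently for each firm. Regard the drawn functions $h_i$ as parameters of the model of Section 3.

Here $R^{2d}\asymp T^{-2}m^{-\gamma}$ and $\Delta\asymp m^{-\gamma(1+s/d)}r_0$. Since $d_H^2$ is subadditive over products, the two laws of the whole panel satisfy
$$d_H^2\le CL^Cm^{-2\gamma}r_0^2NT\beta_0^d+CNm^{-2}\le CL^Cm^{-2\gamma}+C/m.$$
This tends to zero, and (3.1) follows because $\gamma$ is arbitrary. ∎
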